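# Exact Image Spatial Entropy of Positive Quadrilateral Markov Random Fields of Any Order and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—A quadrilateral Markov random field (QMRF) is an image model that is a Markov mesh from every corner of the lattice. Razlighi, Kehtarnavaz, and Nosratinia expressed the distribution and entropy of the planar two-neighbor model through pair statistics. They left open whether the underlying conditional independence extends to higher orders, and whether causality from one corner implies causality from the opposite one. This paper characterizes all strictly positive finite-label QMRFs on a rectangular lattice of any dimension, for every system of quadrant neighborhoods closed under taking sub-boxes. Homogeneity is not assumed. The distribution is an explicit product of marginals on the boxes that fit inside a neighborhood, and its factors are constrained only by one-site normalization equations. An exact entropy formula follows. The first open question has an affirmative answer for positive or homogeneous fields. The second has a negative answer, even for fields that are both. Examples show that no box, no corner, and not the positivity assumption can be dropped.

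**Index Terms**—Cluster variation method, image spatial entropy, Markov mesh random field, Pickard random field, quadrilateral Markov random field (QMRF).

## I. INTRODUCTION

The Shannon entropy of an image depends on the joint distribution of all its pixels, whereas image data support histograms of only a few pixels at a time. An exact computation therefore needs a model whose global distribution is a known function of small marginals.

Two lines of work address this need. The first uses causal models, beginning with the Markov mesh [2] and the Pickard field [3]. The second is the cluster variation method [4], [5], which approximates the entropy by a signed sum of cluster entropies. The associated product of marginals is in general not even normalized, although it is exact on junction trees and in certain solvable models [6, Sec. 5].

Razlighi, Kehtarnavaz, and Nosratinia [1] introduced the QMRF by requiring the mesh property from all four corners. For two neighbors in the plane, they decomposed the distribution into horizontal, vertical, and diagonal pair distributions, and computed image spatial entropy (ISE) from these. Their decomposition rests on a conditional independence [1, Theorem 3] whose extension to higher orders they left open. They also asked for a proof of the observation, made in simulations, that a mesh from one corner is a mesh from the opposite corner.

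The main result here, Theorem 1, is a necessary and sufficient description of positive QMRFs in every dimension. The neighborhoods may have any staircase shape and may vary from site to site. The theorem shows that the cluster variation formula is exact when the clusters are the boxes that fit inside a neighborhood. For nearest neighbors these boxes are single sites and edges, so the diagonal terms of [1] disappear.

The chief difficulty lies with neighborhoods that are not rectangular. Conditional independence shows that the factor attached to an oversized box does not depend on the corners of that box. It does not directly show that the factor equals one. We prove this by descending through a nested sequence of combinatorial spheres formed by the corners.

Section II reviews the causal models and presents the characterization. Sections III and IV derive the entropy and the mutual information. Section V gives the counterexamples, and Section VI concludes. The lemmas are proved in the Appendix.

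## II. UNILATERAL MARKOV RANDOM FIELD

Let $\Lambda=\prod_{k=1}^d\{1,\dots,n_k\}$ with all $n_k\ge2$, and let $X=(X_v)_{v\in\Lambda}$ take values in a finite label set. The marginal distribution on $A\subseteq\Lambda$ is $p_A$, with $p_\emptyset=1$. We write $A\setminus v$ for $A\setminus\{v\}$. The field is *positive* if every configuration has positive probability. It is *homogeneous* if sets that are translates of each other inside $\Lambda$ have the same marginal.

A *box* is a nonempty product $C=\prod_kC_k\subseteq\Lambda$ of integer intervals. A *corner* of $C$ is a site $v$ such that each $v_k$ is an endpoint of $C_k$. The smallest box containing $u$ and $v$ is denoted by $[u,v]$.

### A. Markov Mesh Random Field

A *neighboring system* is a family $\mathcal B$ of boxes that contains all single sites and all sub-boxes of its members. For a corner $c$ of $\Lambda$, write $u\le_cv$ if $u\in[c,v]$. The predecessors and the neighbors of $v$ are

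$$\Omega_c(v)=\{u:v\notin[c,u]\},\qquad N_c(v)=\{u\in[c,v]\setminus v:\ [u,v]\in\mathcal B\}.$$

The field is a *unilateral Markov random field (UMRF) from $c$* if

$$X_v\perp X_{\Omega_c(v)}\mid X_{N_c(v)}\qquad\text{for all }v. \tag{1}$$

When $\mathcal B$ consists of all boxes, we say that $X$ is *causal from $c$*. Every UMRF from $c$ is causal from $c$.

Translation-invariant systems come from *templates*. A template is a set $S\subseteq\prod_k\{0,\dots,n_k-1\}$ that contains $0$ and is closed under decreasing coordinates. Its system consists of the boxes with side lengths $s_1+1,\dots,s_d+1$ for $s\in S$. The *nearest-neighbor* template is $\{0,e_1,\dots,e_d\}$. In the plane it gives the model of size two in [1], and $\{0,1\}^2$ gives size three. Any other finite quadrant neighborhood can be enlarged to a template.

By the chain rule, (1) holds if and only if $p_\Lambda$ is a product of probability kernels $g_v(x_v\mid x_{N_c(v)})$. Call $A$ a *lower set* if $u\le_cv\in A$ implies $u\in A$. Summing out the remaining sites in decreasing order gives

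$$p_A=\prod_{v\in A}g_v\qquad\text{for every lower set }A. \tag{2}$$

Any two lower sets therefore satisfy $p_{A\cup A'}\,p_{A\cap A'}=p_A\,p_{A'}$, that is,

$$X_A\perp X_{A'}\mid X_{A\cap A'}. \tag{3}$$

### B. Pickard Random Field and Related Models

Pickard [3] built stationary meshes from a $2\times2$ cell in which two diagonally opposite pixels are independent given a third. Champagnat, Idier, and Goussard [7] characterized the stationary eight-neighbor Markov fields on a finite planar rectangle, and factorized them through the marginal of such a cell. Apart from [1], this is the closest earlier result known to us.

Pickard fields have also been used in three-dimensional segmentation [8], and the similarity measure of [1] was adapted to volumes in [9]. Kim [10] obtained a global state and a closed-form maximum entropy from translation-invariant planar marginals satisfying local entropy identities. Casse and Marcovici [11] characterized multidirectional reversibility for planar cellular automata with memory two and an invariant product measure.

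The characterizations in [7], [10], [11] concern stationary planar models built on a fixed cell. Theorem 1 has none of these restrictions.

### C. Quadrilateral Markov Random Field

**Definition 1:** The field $X$ is a *QMRF with neighboring system $\mathcal B$* if (1) holds for all $2^d$ corners of $\Lambda$.

For a positive field, define the *box factors* $w_B(x_B)$ recursively by

$$p_C=\prod_{B\subseteq C}w_B\qquad\text{for every box }C. \tag{4}$$

This is the Möbius expansion of the cluster variation method [5]. For $B=\prod_k[l_k,r_k]$ and $\alpha,\beta\in\{0,1\}^d$, put $B^{\alpha\beta}=\prod_k\{t:l_k+\alpha_k\le t\le r_k-\beta_k\}$, which may be empty. Inverting (4) one coordinate at a time gives

$$w_B=\prod_{\alpha,\beta}\big(p_{B^{\alpha\beta}}\big)^{(-1)^{|\alpha|+|\beta|}}. \tag{5}$$

**Theorem 1:** Let $\mathcal B$ be any neighboring system, in any dimension.

(a) If $X$ is a positive QMRF with system $\mathcal B$, then $w_B\equiv1$ for every box $B\notin\mathcal B$. Thus, for every box $C$, including $\Lambda$,

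$$p_C=\prod_{B\in\mathcal B,\ B\subseteq C}w_B. \tag{6}$$

Moreover, for every box $C$ and every corner $v$ of $C$,

$$\sum_{x_v}\ \prod_{B\in\mathcal B,\ v\in B\subseteq C}w_B=1. \tag{7}$$

(b) Conversely, let $f_B(x_B)$, $B\in\mathcal B$, be positive functions satisfying (7) in place of $w_B$. Then $\prod_Bf_B$ is the distribution of a positive QMRF with system $\mathcal B$, and its box factors on $\mathcal B$ are the $f_B$.

Positive QMRFs are thus in bijection with the positive solutions of (7). The proof uses three lemmas. In each of them, $X$ is positive and causal from every corner of $\Lambda$. For a box $C$ with corner $v$, and for any set $A$, put

$$T(C,v)=\{u\in\Lambda:\ u_k\in C_k\setminus\{v_k\}\text{ for some }k\},\qquad W_A=\prod_{\text{boxes }B\subseteq A}w_B .$$

**Lemma 1:** For every box $C$ and corner $v$ of $C$, we have $X_v\perp X_{T(C,v)}\mid X_{C\setminus v}$. Furthermore, $X_C$ is causal from every corner of $C$.

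**Lemma 2:** For every box $C$ and corner $v$ of $C$,

$$p(x_v\mid x_{C\setminus v})=\prod_{B:\ v\in B\subseteq C}w_B. \tag{8}$$

If $C\subseteq A\subseteq T(C,v)\cup\{v\}$, then $p_A/W_A=p_{A\setminus v}/W_{A\setminus v}$.

**Lemma 3:** Let $B$ be a box with more than one site, and let $Q$ be its set of corners. For every fixed labeling of $B\setminus Q$,

$$\min_{x_Q}w_B\le1\le\max_{x_Q}w_B .$$

In particular, if $w_B$ does not depend on $x_Q$, then $w_B\equiv1$.

*Proof of Theorem 1:* (a) Suppose that some box outside $\mathcal B$ has a factor that is not identically one. Choose such a box $B$ maximal under inclusion. It has more than one site.

Let $u$ be any corner of $B$, and let $v$ be the opposite corner. Choose a corner $c$ of $\Lambda$ with $u\in[c,v]$. By (8),

$$p(x_v\mid x_{[c,v]\setminus v})=\prod_{t\in[c,v]}w_{[t,v]}.$$

Since $[u,v]=B\notin\mathcal B$, the site $u$ is not in $N_c(v)$. By (1), the left side does not depend on $x_u$.

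A factor on the right can involve $x_u$ only if $[t,v]\supseteq B$. Such a box is outside $\mathcal B$, so by maximality its factor is one unless $[t,v]=B$. Hence $w_B$ does not depend on $x_u$. This holds for every corner $u$ of $B$, and Lemma 3 gives $w_B\equiv1$, a contradiction.

Equation (6) now follows from (4). Summing (8) over $x_v$ gives (7).

(b) Set $f_B=1$ for $B\notin\mathcal B$. Let $C$ be a box with corner $o$. Every sub-box of $C$ is $[t,v]$ for a unique pair $v\in C$, $t\in[o,v]$. Therefore

$$\prod_{B\subseteq C}f_B=\prod_{v\in C}g_v,\qquad g_v=\prod_{t\in[o,v]}f_{[t,v]}.$$

By (7), $g_v$ is a probability kernel in $x_v$. It involves only sites $t\in[o,v]$ with $[t,v]\in\mathcal B$. The product is thus the distribution of a UMRF on $C$ from $o$. Taking $C=\Lambda$ shows that $\prod_Bf_B$ is a QMRF.

By (2), the marginal of $\prod_{B\subseteq C}f_B$ on $[o,v]$ is $\prod_{B\subseteq[o,v]}f_B$. Any box $[l,r]$, with $l\le r$ coordinatewise, is reached from $\Lambda$ by two restrictions of this kind: first to $[(1,\dots,1),r]$, and then to $[r,l]$. Hence the $f_B$ satisfy (4), which determines the box factors. ∎

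The next theorem extends the Markov property [1, Theorem 2] of positive QMRFs to all orders and all windows.

**Theorem 2:** Let $X$ be a positive QMRF with system $\mathcal B$, and let $C$ be a box. Then $X_C$ is a QMRF for the members of $\mathcal B$ contained in $C$. It is also a Markov random field in which distinct sites $u,v$ are neighbors when $[u,v]\in\mathcal B$.

*Proof:* The first claim follows from (6), (7), and Theorem 1(b) applied on $C$. For the second, the conditional distribution of $X_v$ given $X_{C\setminus v}$ is proportional to the product of the factors in (6) whose boxes contain $v$. If such a box also contains $u$, then $[u,v]\in\mathcal B$. ∎

We can now answer the higher-order question of [1].

**Theorem 3:** Let $X$ be a QMRF of any order and dimension that is positive or homogeneous. Let $o$ be a corner of a box $C$, and let $A,A'\subseteq C$ be unions of boxes containing $o$. Then $X_A\perp X_{A'}\mid X_{A\cap A'}$.

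*Proof:* The sets $A$ and $A'$ are lower sets of $C$ from $o$. By (3), it suffices that $X_C$ be causal from $o$. For positive fields this is Lemma 1. For homogeneous fields, translate $C$ inside $\Lambda$ so that $o$ moves to a corner $c$ of $\Lambda$. The translate is a lower set from $c$, so (2) applies. ∎

For a $2\times2$ cell this is Pickard's condition, in all four orientations. For nearest neighbors the characterization becomes very explicit. Put $\kappa_{uv}=p_{\{u,v\}}/(p_up_v)$.

**Corollary 1:** The positive nearest-neighbor QMRFs are exactly the distributions

$$p_\Lambda=\prod_vp_v\prod_{\text{edges }uv}\kappa_{uv} \tag{9}$$

built from consistent positive site and edge distributions that satisfy

$$\sum_{x_v}p_v\prod_{u\in N}\kappa_{uv}=1 \tag{10}$$

for every $v$ and every set $N$ of sites adjacent to $v$ with at most one on each axis. In such a field, any two sites that differ in at least two coordinates are independent.

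*Proof:* Equations (9) and (10) are (6) and (7) for this template, so the first claim is Theorem 1.

For the second, join the two sites by a shortest lattice path $z_0,\dots,z_m$. Suppose the step from $z_i$ to $z_{i+1}$ is along axis $k$. Let $C$ be the segment along that axis which ends at $z_{i+1}$ and starts at $k$th coordinate $(z_0)_k$. All of $z_0,\dots,z_i$ lie in $T(C,z_{i+1})$. By Lemma 1 and (6), the conditional distribution of $X_{z_{i+1}}$ given this set depends only on $X_{z_i}$. The path is therefore a Markov chain.

The path turns at some $z_i$. Applying (10) at $z_i$ with $N=\{z_{i-1},z_{i+1}\}$ shows that $X_{z_{i-1}}$ and $X_{z_{i+1}}$ are independent. By the Markov property, so are the endpoints. ∎

## III. IMAGE SPATIAL ENTROPY

Let $X$ be a positive QMRF with system $\mathcal B$. Taking expected logarithms in (5) and (6) gives the exact formula

$$H(X)=\sum_{B\in\mathcal B}\sum_{\alpha,\beta}(-1)^{|\alpha|+|\beta|}H(X_{B^{\alpha\beta}})=\sum_{B\in\mathcal B}a_BH(X_B). \tag{11}$$

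The integers $a_B$, obtained by collecting terms, depend only on $\mathcal B$. The formula includes all boundary effects and does not assume homogeneity.

Suppose in addition that $X$ is homogeneous with template $S$. Let $h(s)$ be the entropy of a box with sides $s_k+1$, and let $h(s)=0$ if some $s_k<0$. With $\nabla_kh(s)=h(s)-h(s-e_k)$, counting the boxes of each shape gives

$$H(X)=\sum_{s\in S}\eta(s)\prod_{k=1}^d(n_k-s_k),\qquad \eta=\nabla_1^2\cdots\nabla_d^2\,h. \tag{12}$$

Three properties follow for positive QMRFs.

*1) Property 1:* For nearest neighbors, in every dimension,

$$H(X)=\sum_vH(X_v)-\sum_{\text{edges }uv}I(X_u;X_v). \tag{13}$$

A homogeneous field thus needs only $d$ pair histograms. By Corollary 1, each diagonal pair entropy in the formula of [1] is the sum of two single-site entropies.

*2) Property 2:* For the template $s_1+\dots+s_d\le r$, a site and its neighbors comprise $\binom{d+r}{r}$ pixels. Every box in (11) has at most $2^r$ pixels, whatever the dimension, because $\prod_k(s_k+1)\le2^r$.

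For example, take $d=r=2$ and a homogeneous field, and let $H_{ab}$ be the entropy of an $a\times b$ block. The leading coefficient in (12), which is the entropy per pixel apart from boundary terms, is

$$\sum_{s\in S}\eta(s)=H_{22}+H_{31}+H_{13}-3H_{21}-3H_{12}+3H_{11}.$$

No histogram involves more than four pixels, although the local conditional distribution involves six.

*3) Property 3:* In a nearest-neighbor field with at least two labels, viewed as real numbers, the variables $X_{v+e_1},\dots,X_{v+e_d}$ are pairwise independent by Corollary 1. Bessel's inequality then gives

$$\sum_k\operatorname{corr}(X_v,X_{v+e_k})^2\le1 .$$

Consequently, no positive QMRF of size two has both horizontal and vertical correlation above $1/\sqrt2$ at a site. A positive QMRF model for such smooth images must have higher order.

## IV. IMAGE SPATIAL MUTUAL INFORMATION

Suppose that $X$, $Y$, and the paired field $(X,Y)$ are positive QMRFs with the same system $\mathcal B$. Applying (11) to all three gives

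$$I(X;Y)=\sum_{B\in\mathcal B}a_B\,I(X_B;Y_B). \tag{14}$$

For nearest neighbors, with $\deg v$ the number of sites adjacent to $v$, this reads

$$I(X;Y)=\sum_{\text{edges }uv}I(X_u,X_v;Y_u,Y_v)-\sum_v(\deg v-1)\,I(X_v;Y_v).$$

This identity involves four-variable marginals. The further independence assumptions between the two images, which [1] uses to reach pair histograms, are not needed for it.

## V. SHARPNESS VIA SYNTHESIZED IMAGES

*1) Every Box Is Needed:* Fix $B\in\mathcal B$ and $0<\theta<1$. With labels $\pm1$, let

$$p_\Lambda(x)=2^{-|\Lambda|}\Big(1+\theta\prod_{u\in B}x_u\Big).$$

From any corner $c$, every site receives a fresh fair sign, except for the last site $v$ of $B$. That site depends on $B\setminus v\subseteq N_c(v)$. The field is therefore a positive QMRF with system $\mathcal B$.

Its marginal on any set not containing $B$ is uniform, yet its entropy is smaller than that of the uniform field. Hence any formula that computes the entropy of all positive QMRFs from marginals must use, for each $B\in\mathcal B$, a set containing $B$.

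*2) Every Corner Is Needed:* The following result answers the opposite-corner question of [1].

**Theorem 4:** For $d\ge2$ and any prescribed corner of $\Lambda$, there is a positive homogeneous field with $2^{2d-1}$ labels that is a nearest-neighbor UMRF from all the other corners, but is not causal from the prescribed one.

*Proof:* By reflection, take the prescribed corner to be $\mathbf 1=(1,\dots,1)$. Fix $0<\theta<1$. Independently for each $z\in\mathbb Z^d$, choose $a^z\in\{\pm1\}^d$ uniformly subject to $\prod_ka^z_k=1$. Given $a^z$, choose independent signs $b^z_k$ with means $\theta a^z_k$. Store $a^z$ at $z$ and $b^z_k$ at $z-e_k$, so that

$$X_v=(a^v,b_1^{v+e_1},\dots,b_d^{v+e_d}),\qquad v\in\Lambda.$$

This field is positive and homogeneous. For each $z$, every proper subfamily of $b^z_1,\dots,b^z_d$ consists of independent fair signs, while $E\prod_kb^z_k=\theta^d$.

Let $c\ne\mathbf 1$ be a corner, so that $K=\{k:c_k=1\}$ is a proper subset of the axes. If $z\in\Lambda$, generate the variables with superscript $z$ that are stored in $\Lambda$ as follows:

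- Draw the $b^z_k$ with $k\in K$ as independent fair signs.
- Draw $a^z$ given these signs.
- Draw the remaining $b^z_k$ independently given $a^z$.

Each draw uses only variables stored at nearest neighbors in the direction of $c$. If $z\notin\Lambda$, at most one site $z-e_k$ lies in $\Lambda$, and it receives a fair sign. Multiplying the kernels over all $z$ shows that $X$ is a UMRF from $c$.

Now take $z=(2,\dots,2)$ and $v=z-e_1$. No variable with superscript $z$ is stored in $[\mathbf 1,v]\setminus v$, so $b_1^z$ is independent of the labels on that set. Causality from $\mathbf 1$ would make $b_1^z$ independent of the labels on $\Omega_{\mathbf 1}(v)$. This set contains $z-e_k$ for all $k\ge2$, which contradicts $E\prod_kb^z_k\ne0$. ∎

In the plane, then, three corners do not imply the fourth. The example has eight labels, and it does not decide the question for binary fields.

*3) Positivity Is Needed:* On a $3\times3$ lattice, make the center constant and set all eight boundary sites equal to one fair bit. From any corner, each later boundary site copies an adjacent earlier one. The field is thus a QMRF of size two.

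In each $2\times2$ cell, the two sites adjacent to the center are dependent given the center. So Pickard's condition fails, and Theorem 3 here, as well as [1, Theorem 3], requires an assumption such as positivity or homogeneity. Formula (13) also fails: it gives zero, whereas the entropy is one bit.

Homogeneity cannot replace positivity in (13). Set every site of an $m\times n$ lattice equal to one fair bit. This is a homogeneous QMRF of size two with entropy one bit, but (13) gives $1-(m-1)(n-1)$.

## VI. CONCLUSION

Positive finite-label QMRFs have been characterized in every dimension, for all neighboring systems closed under sub-boxes. Their distributions and entropies are determined exactly by the marginals on the boxes of the system, and none of these boxes can be omitted. The conditional independence of [1] holds at all orders under positivity or homogeneity, while the implication between opposite corners is false in general. The structure of QMRFs with forbidden configurations is not determined here.

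## APPENDIX

### Proof of Lemma 1

Write $A\sim A'$ when $X_A\perp X_{A'}\mid X_{A\cap A'}$. This relation is symmetric. Let $V_A$ be the space of functions of $x_A$, and let $E_A$ be conditional expectation given $X_A$. Positivity gives $V_A\cap V_{A'}=V_{A\cap A'}$. Hence $A\sim A'$ holds exactly when $E_AV_{A'}\subseteq V_{A'}$. Two standard rules follow.

(i) If $A\sim A'$ and $A\sim A''$, then $A\sim A'\cap A''$. Indeed, an intersection of invariant subspaces is invariant.

(ii) If $A\sim A'$ and $A''\subseteq A$, then $A\sim A'\cup A''$. Indeed, $V_{A'\cup A''}$ is spanned by products $fg$ with $f\in V_{A'}$ and $g\in V_{A''}$, and $E_A(fg)=g\,E_Af$.

Put $M_k=\{u:u_k\in C_k\}$ and $L_k=\{u:u_k\in C_k\setminus\{v_k\}\}$. Then $C=\bigcap_kM_k$ and $T:=T(C,v)=\bigcup_kL_k$. Each of these slabs is an intersection of two half-spaces, one bounding $u_k$ from above and one from below. Write $M_k=M_k^+\cap M_k^-$ and $L_k=L_k^+\cap L_k^-$, taking both half-spaces empty if $L_k$ is empty.

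Fix $k$. By distributivity,

$$\bigcup_{l\ne k}L_l=\bigcap_{\sigma}\ \bigcup_{l\ne k}L_l^{\sigma_l},$$

where $\sigma$ ranges over all choices of signs. For each $\sigma$ and each sign $\epsilon$, the sets $M_k^\epsilon$ and $\bigcup_{l\ne k}L_l^{\sigma_l}$ are lower sets from a common corner of $\Lambda$, because each axis is used only once. By (3) they are related by $\sim$.

Applying (i) in each argument gives $M_k\sim\bigcup_{l\ne k}L_l$. Since $L_k\subseteq M_k$, rule (ii) gives $M_k\sim T$. Intersecting over $k$ by (i) gives $C\sim T$. As $C\cap T=C\setminus v$, this is the first assertion.

For the second, let $o$ be a corner of $C$ and let $t\in C$. Any predecessor $u\in C$ of $t$ from $o$ satisfies $|u_k-o_k|<|t_k-o_k|$ for some $k$. It therefore lies in $T([o,t],t)$. The first assertion, applied to the box $[o,t]$, gives causality. ∎

### Proof of Lemma 2

Let $o$ be the corner of $C$ opposite to $v$. For $u\in C$, put

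$$g_u=p(x_u\mid x_{[o,u]\setminus u}),\qquad \tilde g_u=\prod_{t\in[o,u]}w_{[t,u]}.$$

By Lemma 1 and (2), $p_{[o,u]}=\prod_{t\in[o,u]}g_t$. By (4), $p_{[o,u]}=\prod_{t\in[o,u]}\tilde g_t$. Induction along $\le_o$ gives $g_u=\tilde g_u$ for all $u$. The case $u=v$ is (8).

Now let $C\subseteq A\subseteq T(C,v)\cup\{v\}$. Lemma 1 gives $p_A/p_{A\setminus v}=p(x_v\mid x_{C\setminus v})$.

Every box $B\subseteq A$ containing $v$ lies in $C$. Otherwise, choose $t\in B_k\setminus C_k$ for some $k$. Replacing the $k$th coordinate of $v$ by $t$ gives a site of $A$ outside $T(C,v)\cup\{v\}$, which is impossible. Hence $W_A/W_{A\setminus v}$ equals the right side of (8), and the two ratios agree. ∎

### Proof of Lemma 3

Ignore the axes along which $B$ has length one, and number the others $1,\dots,m$. Identify $Q$ with $\{+,-\}^m$, and put $U=B\setminus Q$. Fix $x_U$ throughout. For $D\subseteq Q$, define

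$$q_D=\frac{p_{U\cup D}}{p_U},\qquad Z_D=\frac{W_{U\cup D}}{W_U}.$$

Thus $q_D$ is the conditional distribution of $X_D$ given $x_U$.

Let $\operatorname{var}(\sigma)$ be the number of sign changes in a sequence $\sigma$. Let $(\pm,\sigma)$ denote $\sigma$ preceded by the indicated sign. Set

$$\Sigma_j=\{\sigma\in Q:\operatorname{var}(\sigma)\le j\},\qquad D_j^\pm=\{\sigma\in Q:\operatorname{var}(\pm,\sigma)\le j\}.$$

Then

$$D_j^+\cup D_j^-=\Sigma_j,\qquad D_j^+\cap D_j^-=\Sigma_{j-1},\qquad \Sigma_{-1}=\emptyset,\qquad \Sigma_{m-1}=D_m^\pm=Q.$$

One may picture $\Sigma_j$ as a sphere with hemispheres $D_j^\pm$ and equator $\Sigma_{j-1}$.

*Step 1: $q_D=Z_D$ for every $D=D_j^\pm$ with $0\le j\le m$.*

We add the sites of $D$ one at a time. The order is a reversed corner peeling, a notion from sample compression [12], [13], and we verify directly what is needed.

Let $\sigma_0$ be the prefixed sign, and put $\Gamma(\sigma)=\{i\in\{1,\dots,m\}:\sigma_i\ne\sigma_{i-1}\}$. Then $D=\{\sigma:|\Gamma(\sigma)|\le j\}$. Declare $\tau\prec\sigma$ if the first index at which they differ belongs to $\Gamma(\sigma)$. This is a total order, namely the lexicographic order of the indicator vectors of $\Gamma$.

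Let $\sigma\in D$, and obtain $\tau$ by flipping $\sigma$ on a nonempty set $J\subseteq\Gamma(\sigma)$. Then $\tau\prec\sigma$, and

$$\Gamma(\tau)\subseteq(\Gamma(\sigma)\setminus J)\cup(J+1).$$

Hence $|\Gamma(\tau)|\le|\Gamma(\sigma)|$, so $\tau\in D$.

Put $A=U\cup\{\tau\in D:\tau\preceq\sigma\}$. Define a box $C$ with corner $\sigma$ as follows. For $i\in\Gamma(\sigma)$, take $C_i=B_i$. For $i\notin\Gamma(\sigma)$, delete from $B_i$ the endpoint not used by $\sigma$. The set $C\cap Q$ consists of $\sigma$ and the flips just considered, so $C\subseteq A$.

Every site of $U$ has a coordinate interior to the corresponding side of $B$, so it lies in $T(C,\sigma)$. Every $\tau\prec\sigma$ differs from $\sigma$ at an index in $\Gamma(\sigma)$, so it also lies in $T(C,\sigma)$. By Lemma 2, adding $\sigma$ leaves the ratio $p/W$ unchanged. Thus $p_{U\cup D}/W_{U\cup D}=p_U/W_U$, which proves Step 1. In particular, $q_Q=Z_Q$.

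*Step 2: A face $F\ne Q$ of the cube that is contained in $\Sigma_j$ is contained in $D_j^+$ or in $D_j^-$.*

Here a face is a set obtained by fixing some of the signs. A face $F\subseteq\Sigma_j$ lying in neither $D_j^+$ nor $D_j^-$ contains $\sigma,\tau$ with exactly $j$ sign changes and $\sigma_1\ne\tau_1$. We show by induction on $m$ that this forces $F=Q$.

The first coordinate is free in $F$, which settles $m=1$. For $m>1$, flipping the first sign of $\sigma$ cannot increase its number of changes, so $\sigma_2\ne\sigma_1$. Likewise $\tau_2\ne\tau_1$.

Delete the first coordinate. The resulting face lies in the set of sequences with at most $j-1$ changes, because the deleted sign could have been chosen opposite to the second. It contains two sequences with exactly $j-1$ changes and different first signs. By induction it is the whole $(m-1)$-cube, so $F=Q$.

*Step 3: Descent through the spheres.*

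A sub-box $B'\subseteq B$ meets $Q$ in a face or not at all, and it contains $Q$ only if $B'=B$. Also, $B'\subseteq U\cup D$ exactly when $B'\cap Q\subseteq D$. Comparing factors by Step 2 gives

$$Z_{\Sigma_j}Z_{\Sigma_{j-1}}=\begin{cases}Z_{D_j^+}Z_{D_j^-},&0\le j\le m-2,\\[2pt] w_B\,Z_{D_j^+}Z_{D_j^-},&j=m-1.\end{cases}$$

Define $\rho_j=q_{\Sigma_j}/Z_{\Sigma_j}$ for $-1\le j\le m-2$, and $\rho_{m-1}=w_B$. Each $\rho_j$ is a positive function of $x_{\Sigma_j}$, and $\rho_{-1}=1$. By Step 1, both cases above become

$$\frac{q_{\Sigma_j}}{\rho_j}\cdot\frac{q_{\Sigma_{j-1}}}{\rho_{j-1}}=q_{D_j^+}\,q_{D_j^-},\qquad0\le j\le m-1.$$

Sum over the labels on $\Sigma_j\setminus\Sigma_{j-1}$. This set is the disjoint union of $D_j^+\setminus\Sigma_{j-1}$ and $D_j^-\setminus\Sigma_{j-1}$, so the right side becomes $q_{\Sigma_{j-1}}^2$. Dividing by this positive quantity yields

$$\rho_{j-1}=E\big[\,1/\rho_j\ \big|\ x_U,\ x_{\Sigma_{j-1}}\big].$$

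If $\rho_j>1$ everywhere, then $\rho_{j-1}<1$ everywhere. If $\rho_j<1$ everywhere, then $\rho_{j-1}>1$ everywhere. Were $w_B=\rho_{m-1}$ everywhere above one or everywhere below one, we would reach $\rho_{-1}\ne1$, a contradiction. ∎
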